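\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amsthm,amssymb,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\eps}{\epsilon}
\newcommand{\ys}{y^\star}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{The Depth of Ensemble Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ensemble cascade filters the states of a loopy graphical model by adding up the max-marginals of tree sub-models. The sum is an upper bound on the true max-marginal, so pruning is safe, but nothing guarantees that much is pruned. We ask how many levels are needed to prune what exact max-marginals would prune, and we answer the question for attractive binary models on $\ell$ variables. Suppose that the best output remains optimal when couplings are weakened by a factor $\sigma>1$, and let $\beta=(\sigma+1)/(\sigma-1)$. Then $O((4/\eps)^{\beta+1}\log\ell)$ levels reproduce the exact filter within a factor $1+\eps$, on every graph and with any fixed trees that cover it. The logarithm and the exponential dependence on $\beta$ are each necessary, even if new trees are chosen at every level. Our main tool is an uncrossing inequality for directed cuts. It also yields an almost-linear time $(1+\eps)$-approximation of all max-marginal gaps of such a model, and of all single-source maximum flow values in a balanced directed graph. Exact filtering, in contrast, takes nearly quadratic time under the Strong Exponential Time Hypothesis for every finite $\sigma$.
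\end{abstract}

\section{Introduction}

Pruning with bounds involves a trade-off between the tightness of a bound and the number of decisions it can serve. A bound tailored to one candidate may be exact, but computing one for each candidate is expensive. A bound shared by all candidates is cheap, but it may be too loose to reject any of them.

In tree-structured models this trade-off does not arise, because one forward-backward pass gives every max-marginal exactly. The structured prediction cascades of \citet{weiss12} rest on this fact. For loopy models, they write the score as a sum of tree sub-models and threshold the sum of the sub-models' max-marginals. The sum is exact for a state when the sub-models agree on its witness, the best output that uses it. Their Joint Safe Filtering lemma shows that agreement is not needed for \emph{safety}. Their ensemble theory does not address \emph{efficiency}: it is consistent with a cascade that never prunes a state.

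The difficulty is that each state favors its own decomposition, while one level must use the same decomposition for all states. However, a cascade has a second resource, which is depth. A variable that has been fixed acts as strong evidence for its neighbors at every later level. This suggests a question: \emph{how many levels does an ensemble cascade need in order to match the exact max-marginal filter?}

In this paper, we answer the question for attractive binary models, the models that are decoded by graph cuts. Here every single state has an exact decomposition, so any loss is due to sharing alone. As in the synthetic experiment of \citet{weiss12}, we study the best case, in which the true scoring function is known. The answer depends on the stability of the best output, measured by a parameter $\beta\ge1$ that grows as stability is lost. We proceed as follows.
\begin{itemize}
\item In Section \ref{sec:model}, we define the distortion of a cascade and express filtering in terms of directed cuts.
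\item In Section \ref{sec:construct}, we prove an uncrossing inequality and use it to build a cascade from the last level to the first.
\item In Section \ref{sec:theory}, we show that $O((4/\eps)^{\beta+1}\log\ell)$ levels give distortion $1+\eps$, and we give a lower bound for each of the two factors. For a small fixed $\eps$, subpolynomial depth is guaranteed precisely when $\beta=o(\log\ell)$. Throughout this range, such a cascade can be found in almost-linear time.
\item In Section \ref{sec:applications}, we apply these results to the max-mean-max threshold, to models with no stability, and to maximum flow. For balanced directed graphs, we reduce the approximation factor attainable in almost-linear time for single-source flow values from about $\beta$ to $1+\eps$.
\end{itemize}

\section{Related Work}

\paragraph{Decomposition and Cost-based Filtering.} Tree decompositions are usually optimized to bound one quantity, the best score \citep{wainwright05,komodakis07}. Pruning many states with one dual solution is known in constraint programming as reduced-cost filtering \citep{focacci99}. The question closest to ours was studied by \citet{claus20}, who show that complete filtering of a weighted assignment constraint on $n$ variables takes $n$ dual solutions in the worst case. We show that, for stable cut models, a slack of $1+\eps$ makes logarithmically many decompositions enough.

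\paragraph{Max-marginals from Minimum Cuts.} \citet{kohli08} compute the max-marginals of an attractive model with one dynamic graph cut per variable. The task is equivalent to single-source maximum flow in a directed graph, which is conditionally hard to solve exactly \citep{krauthgamer18}. For undirected graphs, \citet{li21} compute the exact filter with polylogarithmically many flows. They rely on the disjointness of isolating cuts \citep{li20}, which fails in directed graphs. Recent almost-linear algorithms for directed graphs find the smallest cut, but not a cut for every sink \citep{quanrud25,mosenzon25,fleischmann26}. For all sinks, \citet{haeupler26} obtain an $n^{o(1)}$-approximation of the values up to $k$ in time $k^{\omega}m^{1+o(1)}$. Our algorithm borrows the sample-and-remove loop of \citet{li21} and the shrink-wrapping subroutine of \citet{quanrud25}. The new ingredient is a substitute for disjointness. We verify it edge by edge on a hypercube of labels, as in the contraction proofs of \citet{bao15} for undirected cuts.

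\paragraph{Stability and Balance.} Perturbation stability is due to \citet{bilu12}, and \citet{lang18} use it to analyze decoding in Potts models. We apply it to the suboptimal states. It turns out to correspond to the balance of a directed graph in the sense of \citet{ene16}.

\section{Ensemble Cascades for Stable Models}
\label{sec:model}

We fix an input and omit it from the notation. Let $G$ be a graph on a set $V$ of $\ell\ge2$ variables. An \emph{attractive binary model} scores $y\in\{0,1\}^V$ by
\begin{equation}
\theta(y)=\sum_{v}\theta_v(y_v)-\sum_{uv\in G}w_{uv}\ind{y_u\ne y_v},\qquad w_{uv}\ge0 .
\end{equation}
Let $\ys$ be a designated maximizer, and let $\ys\oplus X$ be the result of flipping the variables in $X\subseteq V$. One max-marginal at $v$ equals $\theta(\ys)$. The other is smaller by the \emph{gap}
\begin{equation}
g(v)=\theta(\ys)-\max_{y:\,y_v\neq \ys_v}\theta(y).
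\end{equation}
For $t>0$, the exact filter with threshold $\theta(\ys)-t$ prunes the state $1-\ys_v$ if and only if $g(v)\ge t$. When this state is pruned, we say that $v$ is \emph{fixed}. Table \ref{tab:notation} collects the notation.

\begin{table}[t]
\centering
\begin{tabular}{|cl|}
\hline
Symbol & Meaning\\
\hline
$\ell,\ P,\ T$ & number of variables, sub-models per level, and levels\\
$\vol(X)=\sum_{v\in X}(1+\deg v)$ & volume of a set of variables\\
$m=\vol(V)$ & size of the model\\
$g(v),\ t$ & gap of $v$, and distance of the threshold below $\theta(\ys)$\\
$\sigma,\ \beta=(\sigma+1)/(\sigma-1)$ & stability and balance\\
$E(X)$ & energy of a set of flipped variables\\
\hline
\end{tabular}
\caption{Symbols used throughout.}
\label{tab:notation}
\end{table}

\subsection{Filtering with Ensembles}

A level of the cascade receives the set $W$ of variables that are still free, and the others are held at $\ys$. It writes $\theta=\sum_{p=1}^P\theta_p$ as a function of the free variables, where each $\theta_p$ is a pairwise model with arbitrary real potentials on a forest in $G[W]$. It then fixes every $v\in W$ such that
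\begin{equation}
\label{eq:rule}
\sum_{p}\ \max_{y:\,y_v\ne\ys_v}\theta_p(y)\le\theta(\ys)-t .
\end{equation}
A sum of maxima is at least the maximum of the sum. Hence every output that scores above the threshold survives every level, and a variable with $g(v)<t$ is never fixed. We measure how nearly the converse holds.

\begin{defn}[Distortion]
A cascade has distortion $\rho\ge1$ if it fixes every $v$ with $g(v)\ge\rho t$.
\end{defn}

The output of such a cascade lies between the outputs of the exact filters for $t$ and for $\rho t$.

\subsection{Stability and Balance}

\begin{defn}[Stability]
For $1<\sigma\le\infty$, the model is $\sigma$-stable if $\ys$ remains a maximizer whenever each $w_{uv}$ is replaced by a number in $[w_{uv}/\sigma,w_{uv}]$. We write $\beta=(\sigma+1)/(\sigma-1)$, with $\beta=1$ for $\sigma=\infty$.
\end{defn}

\begin{defn}[Balanced energy]
A $\beta$-balanced energy is a set function
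\begin{equation}
\label{eq:energy}
E(X)=\sum_{v\in X}a_v+\sum_{u\notin X,\ v\in X}c_{uv},\qquad a_v\ge0,\quad 0\le c_{uv}\le\beta c_{vu}.
\end{equation}
\end{defn}

Thus $E(X)$ is the capacity entering $X$ in a network with arc capacities $c_{uv}$ and a source that supplies $a_v$ to each $v$. In particular, $E$ is submodular.

We use the following form of the theorem of \citet{gale57}. Let $h(X)=\sum_{v\in X}h_v$, and let $b(\partial X)$ be the cut function of undirected capacities $b_{uv}\ge0$. If $h(X)+b(\partial X)\ge0$ for all $X$, then there is a flow $f_{uv}=-f_{vu}$ with $|f_{uv}|\le b_{uv}$ and $a_v:=h_v-\sum_uf_{uv}\ge0$ for all $v$. One maximum flow computation finds it, and by antisymmetry
\begin{equation}
\label{eq:gale}
h(X)=\sum_{v\in X}a_v+\sum_{u\notin X,\ v\in X}f_{uv}.
\end{equation}
Call an edge \emph{cut} if $\ys$ gives its ends different labels, and \emph{uncut} otherwise.

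\begin{lem}[Stability is Balance]
\label{lem:balance}
A $\sigma$-stable model has a $\beta$-balanced energy $E$ such that
\begin{equation}
\label{eq:deficit}
\theta(\ys)-\theta(\ys\oplus X)=E(X)+2\sum_{\text{cut }uv\subseteq X}w_{uv}
\qquad\text{and}\qquad g(v)=\min_{X\ni v}E(X).
\end{equation}
Conversely, every $\beta$-balanced energy arises from a $\sigma$-stable model with $\ys=0$.
\end{lem}
\begin{proof}
Let $x$ be the indicator of $X$, and let $w(\partial X)$ count only uncut edges. A cut edge contributes $-w_{uv}(x_u+x_v-2x_ux_v)$ to the score difference. Collecting the linear terms in $h$ gives the first identity with $E(X)=h(X)+w(\partial X)$.

Split $X$ into two parts according to the labels in $\ys$. Both $h$ and $w(\partial\,\cdot)$ are additive over this split, and neither part contains a cut edge. On each part, $E$ therefore equals the score difference and is nonnegative, which gives the formula for $g$. Stability, applied to each part, gives $h(X)+w(\partial X)/\sigma\ge0$. Now \eqref{eq:gale} with $b=w/\sigma$ puts $E$ in the form \eqref{eq:energy}, with $c_{uv}=w_{uv}+f_{uv}$ between $(1-1/\sigma)w_{uv}$ and $(1+1/\sigma)w_{uv}$ on uncut edges.

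For the converse, the model with scores $-E$ has couplings $w_{uv}=(c_{uv}+c_{vu})/2$. Balance gives $c_{uv}\ge(1-1/\sigma)w_{uv}$, so all capacities remain nonnegative when the couplings are weakened.
\end{proof}

\begin{lem}[Simultaneous Filtering]
\label{lem:level}
Let $B\subseteq W$ satisfy $E(X)\ge t|X\cap B|$ for all $X\subseteq W$. Then any forests that cover the edges of $G$ support a level that fixes all of $B$.
\end{lem}
\begin{proof}
On subsets of $W$, the function $E(X)-t|X\cap B|$ is nonnegative, and it is a linear function plus the cut function of the uncut edges inside $W$. By \eqref{eq:gale} with $b=w$, it is a nonnegative combination of terms $x_v$ and $(1-x_u)x_v$. By \eqref{eq:deficit}, $\theta(\ys)-\theta$ is then a sum of nonnegative node and edge terms, which include $tx_v$ for each $v\in B$. Assign each term to one forest that contains it, and assign the constant to any forest. Then \eqref{eq:rule} holds for every $v\in B$.
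\end{proof}

Taking $B$ to be a single variable shows that $\ell$ levels always give distortion $1$. The sub-models in Lemma \ref{lem:level} share the maximizer $\ys$, but they need not agree on the witnesses of the other states.

\section{Constructing Ensemble Cascades}
\label{sec:construct}

By Lemma \ref{lem:level}, a level can fix a set of variables if $t$ units of flow can be sent to all of them at once, with the previously fixed variables serving as extra sources. The obstacle is that many variables may depend on one bottleneck. We show that balance limits such sharing: from any family of cuts, we can remove the heavily shared variables at little cost.

\begin{lem}[Balanced Uncrossing]
\label{lem:uncross}
Let $E$ be $\beta$-balanced and let $X_1,\dots,X_N\subseteq V$. Let $n(z)$ be the number of these sets that contain $z$, and let $C_r=\{z:n(z)>r\}$. For an integer $Q\ge2$, put $\pi_r=((r+1)/Q)^{1/\beta}-(r/Q)^{1/\beta}$. Then
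\begin{equation}
\label{eq:uncross}
\sum_{r=1}^{Q-1}\pi_r\sum_{i=1}^N E(X_i\setminus C_r)+\sum_{r\ge Q}E(C_r)\le\sum_{i=1}^N E(X_i).
\end{equation}
The weights $\pi_1,\dots,\pi_{Q-1}$ sum to $\kappa:=1-Q^{-1/\beta}$.
\end{lem}
\begin{proof}
Give $z$ the label $I(z)=\{i:z\in X_i\}$. Membership in each set on the left depends only on the label, so we regard these sets as families of labels, weighted by their coefficients. For any labels $I$ and $I'$, let $D(I,I')$ be the total weight of the sets that contain $I'$ but not $I$. The function $D$ satisfies the triangle inequality.

Suppose that $|I|=n$ and $I'=I\cup\{i\}$ with $i\notin I$. We claim that
\begin{equation}
\label{eq:step}
D(I,I')+\beta D(I',I)\le1 .
\end{equation}
If $n\ge Q$, only $C_n$ separates the two labels, so $D(I,I')=1$ and $D(I',I)=0$. Now let $n<Q$. The sets that contain $I'$ but not $I$ are the $X_i\setminus C_r$ with $n<r<Q$, so $D(I,I')=1-((n+1)/Q)^{1/\beta}$. The sets that contain $I$ but not $I'$ are the $X_j\setminus C_n$ with $j\in I$, so $D(I',I)=n\pi_n$. Concavity of $x^{1/\beta}$ gives $\beta n\pi_n\le(n/Q)^{1/\beta}$, and \eqref{eq:step} follows.

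Fix an edge $uv$ and let $d(I,I')=c_{uv}D(I,I')+c_{vu}D(I',I)$. The edge contributes $d(I(u),I(v))$ to the left side of \eqref{eq:uncross}. By \eqref{eq:step} and balance, adding an element to a label costs at most $c_{uv}$ under $d$, and deleting one costs at most $c_{vu}$. By the triangle inequality,
\[
d(I(u),I(v))\le c_{uv}|I(v)\setminus I(u)|+c_{vu}|I(u)\setminus I(v)|,
\]
which is the contribution of the edge to the right side. Finally, no set on the left contains the empty label, so the coefficient of $a_v$ there is $D(\emptyset,I(v))\le|I(v)|$.
\end{proof}

We will often take $Q=\lceil(4/\eta)^\beta\rceil$ for some $\eta\in(0,1]$. In that case $\kappa\ge1-\eta/4$, and so
\begin{equation}
\label{eq:kappa}
\kappa(1+\eta)\ge1+\eta/2 .
\end{equation}

Next, let $R$ be a set of variables that we wish to fix. We ask which of them can be left to the last level.

\begin{defn}[Feasible sets and blocking]
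For $A\subseteq R$, let
\[
\Phi_A(X)=E(X)-t|X\cap A|,\qquad M(A)=\min_{X:\,X\cap R\subseteq A}\Phi_A(X)\le0 .
\]
The set $A$ is \emph{feasible in $R$} if $M(A)=0$. A variable $v\in R\setminus A$ is \emph{blocked by $A$} if $M(A\cup\{v\})<M(A)$. The \emph{isolated gap} of $v\in R$ is $g_R(v)=\min\{E(X):X\cap R=\{v\}\}\ge g(v)$.
\end{defn}

If $A$ is feasible in $R$ and $R\setminus A$ has been fixed, then Lemma \ref{lem:level} fixes the rest of $R$ in one level. The second part of the next lemma is needed only for the fast algorithm.

\begin{lem}[Limited Blocking]
\label{lem:block}
Suppose that $N$ variables are blocked by $A$, and let $Q$ and $\kappa$ be as in Lemma \ref{lem:uncross}. If all of them have $g(v)\ge\rho t$, then $(\kappa\rho-1)N\le Q|A|$. If all of them have $g_R(v)\ge\rho t$, then $(\kappa\rho-1)N\le(1+\rho)Q|A|$.
\end{lem}
\begin{proof}
For each of these variables, let $X_v$ attain $M(A\cup\{v\})$. This value is below $M(A)$, so $v\in X_v$ and $E(X_v)<M(A)+t+t|X_v\cap A|$. We apply Lemma \ref{lem:uncross} to the sets $X_v$. The right side of \eqref{eq:uncross} satisfies
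\[
\sum_vE(X_v)\le NM(A)+tN+t\sum_{u\in A}n(u).
\]
Each member of $R\setminus A$ lies in at most one of the sets. For $r\ge1$ we therefore have $C_r\cap R\subseteq A$, and hence $E(C_r)\ge M(A)+t|C_r\cap A|$. Summing over $Q\le r<N$ and using $M(A)\le0$ gives
\[
\sum_{r\ge Q}E(C_r)\ge NM(A)+t\sum_{u\in A}(n(u)-Q).
\]
After subtracting, \eqref{eq:uncross} becomes
\[
\sum_{r=1}^{Q-1}\pi_r\sum_vE(X_v\setminus C_r)\le tN+tQ|A| .
\]
Each $X_v\setminus C_r$ contains $v$, so in the first case the left side is at least $\kappa\rho tN$. For each $r<Q$, at most $Q|A|$ of the sets $X_v\setminus C_r$ meet $A$, and the others meet $R$ only in $v$. So in the second case the left side is at least $\kappa\rho t(N-Q|A|)$.
\end{proof}

A maximal feasible set blocks every other member of $R$, and so it cannot be small. Algorithm \ref{alg:backward} removes such sets until nothing is left, and then fixes them in reverse order.

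\begin{algorithm}[t]
\caption{Backward Construction of an Ensemble Cascade.}
\label{alg:backward}
\begin{algorithmic}
\REQUIRE A stable model, forests that cover $G$, and parameters $t$ and $\rho$.
\ENSURE A cascade with distortion $\rho$.
\STATE {\bf Initialize} $R_0=\{v:g(v)\ge\rho t\}$ and $T=0$.
\WHILE{$R_T\ne\emptyset$}
\STATE $\bullet$ Choose a maximal set $B_T$ that is feasible in $R_T$.
\STATE $\bullet$ Set $R_{T+1}=R_T\setminus B_T$ and increase $T$ by one.
\ENDWHILE
\STATE $\bullet$ For $j=T-1,\dots,0$, output a level that fixes the free members of $B_j$ (Lemma \ref{lem:level}).
\end{algorithmic}
\end{algorithm}

\section{Depth and Complexity Analysis}
\label{sec:theory}

We first bound the depth of the cascade. The bound does not depend on the graph, the forests, or the magnitudes of the potentials.

\begin{thm}
\label{thm:upper}
Fix a $\sigma$-stable model, any forests that cover its edges, and any $t>0$.
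\begin{enumerate}
\item[(a)] For $\eps\in(0,1]$, there is a cascade with distortion $1+\eps$ and at most $1+2(4/\eps)^{\beta+1}\ln\ell$ levels.
\item[(b)] For every integer $T\ge1$, there is a cascade with distortion $4\beta\ell^{1/T}$ and at most $T$ levels.
\end{enumerate}
\end{thm}
\begin{proof}
In Algorithm \ref{alg:backward}, all of $R_{j+1}$ is fixed before the level for $B_j$, so Lemma \ref{lem:level} applies at that level. Every member of $R_{j+1}$ is blocked by $B_j$, so Lemma \ref{lem:block} gives
\[
|R_j|\ge\Big(1+\frac{\kappa\rho-1}{Q}\Big)|R_{j+1}| .
\]
For (a), take $Q=\lceil(4/\eps)^\beta\rceil$. By \eqref{eq:kappa}, the factor is at least $1+\eps/(2Q)\ge e^{\eps/(4Q)}$, so there are at most $1+(4Q/\eps)\ln\ell$ levels. For (b), take $Q=2$. Then $\kappa\ge1/(2\beta)$, the factor exceeds $\rho/(4\beta)=\ell^{1/T}$, and $|R_T|<1$.
\end{proof}

The lower bounds allow every level to choose new forests and arbitrary potentials. The sub-models need not be attractive or share a maximizer.

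\begin{thm}
\label{thm:lower}
Fix $\ell$ and $P$, and consider cascades with $T$ levels of $P$ sub-models each.
\begin{enumerate}
\item[(a)] For every $\rho\ge1$, there are an $\infty$-stable model on $\ell$ variables and a $t>0$ for which distortion $\rho$ requires $(5\rho)^{T+1}\ge\ell/(2P)$.
\item[(b)] For every $\sigma\in(1,\infty)$ and $\eps\in(0,1/6)$, there are a $\sigma$-stable model on $\ell$ variables and a $t>0$ for which distortion $1+\eps$ requires
\[
T\ge\frac12\min\Big\{\Big(\frac1{6\eps}\Big)^{(\beta-1)\ln2},\ \frac{\eps\ell}{9P}\Big\}.
\]
\end{enumerate}
\end{thm}

By (a), a single level can have distortion of order $\sqrt{\ell/P}$, and constant distortion can take $\Omega(\log(\ell/P))$ levels. By (b), without stability the number $TP$ of tree computations can be linear in $\ell$. For fixed $\eps<1/6$ and $P=O(\sqrt\ell)$, the two theorems show that the worst-case depth over graphs covered by $P$ forests is $\ell^{o(1)}$ if and only if $\beta=o(\log\ell)$.

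We now turn to computation. Algorithm \ref{alg:backward} assumes that the gaps are known, and the direct way to find them takes $\ell$ minimum cuts. Lemma \ref{lem:uncross} removes this cost as well. In the next two theorems, the potentials are integers bounded by a polynomial in $m$, and $t$ is a ratio of two such integers. The maximizer $\ys$ is part of the input; when it is unique, one minimum cut finds it.

\begin{thm}
\label{thm:fast}
Given a $\sigma$-stable model, its parameter $\beta$, a number $\eps\in(0,1]$ and an integer $L\ge2$, a randomized algorithm with expected running time
\[
m^{1+o(1)}\,\ell^{2/L}\,(L/\eps)^{O(\beta)}
\]
computes, with probability at least $1-1/m$, numbers $\hat g(v)$ such that $g(v)\le\hat g(v)\le(1+\eps)g(v)$ for all $v$. Given $t$, it also finds a cascade with distortion $1+\eps$ and $O((12/\eps)^{\beta+1}\log m)$ levels.
\end{thm}

For fixed $\eps$ and $\beta=o(\log\ell)$, the choice $L=1+\lceil(\log\ell)/\beta\rceil$ makes the running time $m^{1+o(1)}$. The slack $\eps$ is essential.

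\begin{thm}
\label{thm:hard}
Fix $\sigma\in(1,\infty)$ and $\delta>0$. Under the Strong Exponential Time Hypothesis (SETH), no algorithm computes the exact filter $\{v:g(v)\ge t\}$ of $\sigma$-stable models in time $O(m^{2-\delta})$.
\end{thm}

For $\sigma=\infty$ the network is undirected, and the algorithm of \citet{li21} computes the exact filter in almost-linear time. Theorem \ref{thm:hard} shows that an arbitrarily small fixed imbalance rules this out. Theorems \ref{thm:lower}--\ref{thm:hard} are proved in Appendix \ref{sec:proofs}.

\section{Applications}
\label{sec:applications}

\subsection{The Max-Mean-Max Threshold on Grids}

When single variables are filtered, the max-mean-max threshold of \citet{weiss12} for the full loopy model is $\theta(\ys)-t$ with $t=\frac{1-\alpha}{2\ell}\sum_vg(v)$. It depends on every gap. For fixed $\sigma$ and $\eps$, Theorem \ref{thm:fast} estimates $t$ within a factor $1+\eps$ in almost-linear time. On a grid, Theorem \ref{thm:upper} applies to their comb trees, and also to the two forests formed by the rows and by the columns. In the latter case the whole cascade is $O(\log\ell)$ sweeps of chain inference.

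\subsection{Models without Stability}

Take any attractive model and multiply the couplings of its uncut edges by $1+\delta$. The new model has $\ys$ as a maximizer. It is $(1+\delta)$-stable, because the weakening least favorable to $\ys$ restores the original model. With $\delta=1/\lceil\sqrt{\log\ell}\,\rceil$ we have $\beta=1+2/\delta=o(\log\ell)$.

Hence every attractive model is within a factor $1+o(1)$, coupling by coupling, of a model to which Theorems \ref{thm:upper} and \ref{thm:fast} apply with $\ell^{o(1)}$ levels and almost-linear time. This is a guarantee in the style of certified algorithms \citep{makarychev20}: it concerns the gaps of the nearby model, which may differ from the original gaps.

\subsection{Single-Source Flows in Balanced Graphs}

A directed graph is $\beta$-balanced if the capacities of each cut in its two directions are within a factor $\beta$ \citep{ene16}. Ignoring directions and running the algorithm of \citet{li21} estimates all flow values from a source $s$ within a factor $(1+\eps)\beta$. We know of no better earlier guarantee in almost-linear time.

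Let $w_{uv}$ be the average capacity of the two arcs between $u$ and $v$, and let $h_v$ be half of the capacity entering $v$ minus half of the capacity leaving it. The capacity entering $X$ is $h(X)+w(\partial X)$, and balance says that $|h(X)|\le w(\partial X)/\sigma$. By \eqref{eq:gale}, this is a $\beta$-balanced energy. It remains one on the sets that avoid $s$, and $g(v)$ is then the maximum flow value from $s$ to $v$. For polynomially bounded integer capacities, fixed $\eps$ and $\beta=o(\log\ell)$, Theorem \ref{thm:fast} therefore estimates all these values within a factor $1+\eps$ in time $m^{1+o(1)}$.

\section{Conclusion}

We asked how deep an ensemble cascade must be to match exact max-marginal filtering. For attractive binary models with fixed stability, logarithmic depth is sufficient and in general necessary, and the cost of losing stability is exponential in $\beta$. The inequality behind this result also gives an almost-linear time approximation scheme for all gaps, in a setting where exact filtering is conditionally quadratic.

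Our lower bounds treat the two factors of Theorem \ref{thm:upper}(a) separately, and they do not match the constant in its exponent. Our decompositions are computed from the model for each input. Whether they can be learned from features, and whether the results extend to more than two labels, remains open.

\appendix

\section{Proofs of Theorems \ref{thm:lower}, \ref{thm:fast} and \ref{thm:hard}}
\label{sec:proofs}

Besides Gale's theorem, we rely on two published results.

\begin{thm}[\citealp{chen22,brand23}]
\label{thm:flow}
A maximum flow in a directed graph with $m$ arcs and polynomially bounded integer capacities can be computed in time $m^{1+o(1)}$.
\end{thm}

\begin{thm}[\citealp{williams05}]
\label{thm:ov}
Assume SETH. For every $\delta>0$ there is a constant $C$ such that, given sets $A_1,\dots,A_n,B_1,\dots,B_n\subseteq\{1,\dots,d\}$ with $d\le C\log n$, no algorithm decides in time $O(n^{2-\delta})$ whether $A_i\subseteq B_j$ for some $i$ and $j$.
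\end{thm}

By Lemma \ref{lem:balance}, we may specify a model with $\ys=0$ by giving a balanced energy. Coefficients that are not mentioned are zero.

\subsection{Proof of Theorem \ref{thm:lower}}

We first show that, when all edges are weak, no ensemble does much better than the one in Lemma \ref{lem:level}.

\begin{lem}[Weak Edges]
\label{lem:weak}
Suppose that $\ys=0$ and that $c_{uv}+c_{vu}\le J$ on every edge. Let $B$ be a set of pairwise non-adjacent variables that are fixed at the same level, and let $X\supseteq B$ consist of variables that are free at the start of that level. Then $(t-2PJ)|B|\le E(X)$.
\end{lem}
\begin{proof}
Let $k=|B|\ge1$, and write
\[
E_p(Z)=\theta_p(\ys)-\theta_p(\ys\oplus Z)=\sum_{z\in Z}h^p_z-\sum_{uv\subseteq Z}J^p_{uv}.
\]
Then $\sum_pE_p=E$ and $\sum_pJ^p_{uv}=c_{uv}+c_{vu}$. By \eqref{eq:rule}, we have $\sum_pE_p(Z_p)\ge t$ whenever the sets $Z_p$ have a common member in $B$.

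Let $F_p$ be forest $p$ restricted to $X$. The paths of $F_p$ between members of $B$ form a forest whose leaves lie in $B$. Let $D_p$ be the set of its edges that touch $B$. The other vertices of this forest have degree at least two, and its average degree is less than two, so $|D_p|\le2k$. Let $D=\bigcup_pD_p$.

Delete $D$ from $F_p$. Every path between two members of $B$ loses its first and last edges, and these edges are distinct. So each component contains at most one member of $B$, and no deleted edge of $F_p$ joins two components that both contain one. Give the component of $v\in B$ the color $v$, and give each remaining component an independent uniform color in $B$. Let $Z_p^v$ be the class of color $v$.

For each $p$, the classes partition $X$. An edge of $F_p$ lies inside a class with probability $1/k$ if it is in $D$, and with probability $1$ otherwise. These probabilities do not depend on $p$, so
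\[
kt\le\mathbb{E}\sum_{v\in B}\sum_pE_p(Z^v_p)=E(X)+\Big(1-\frac1k\Big)\sum_{uv\in D}(c_{uv}+c_{vu})\le E(X)+2PkJ .\qedhere
\]
\end{proof}

Both models below are padded to $\ell$ variables with isolated ones.

\paragraph{Part (a).} Let $t=1$, $K=\lceil8P\rho\rceil$ and $k=\lfloor\ell/(10P\rho)\rfloor$. The claim is trivial if $k=0$. Otherwise, take variables $v_1,\dots,v_k$ with $a_{v_1}=\rho$. Join each consecutive pair by $K$ paths of length two, with capacity $\rho/K$ in both directions on every edge. This uses at most $k(K+1)\le\ell$ variables.

A set that contains $v_i$ either contains $v_1$ or separates a consecutive pair. So $g(v_i)\ge\rho$, and every $v_i$ must be fixed. The midpoints have gap at most $2\rho/K<1$ and are never fixed.

Suppose that $f$ variables have been fixed and that the next level fixes $b$ more. The set of all free variables has energy at most $\rho(1+2f)$. Lemma \ref{lem:weak} with $J=2\rho/K$ gives $b/2\le\rho(1+2f)$. So $1+2f$ grows by a factor of at most $1+4\rho\le5\rho$ per level, and $(5\rho)^T\ge2k+1\ge\ell/(10P\rho)$.

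\paragraph{Part (b).} Let $H$ be the largest integer such that $2^H$ is at most the minimum in the statement. We may assume that $H\ge1$, since otherwise the claimed bound is less than one. We show that $T\ge2^H$. Put $q=1-1/\beta$ and $K=\lceil8P/\eps\rceil$. Since $\ln(1/q)\le1/(\beta-1)$, we have $q^H\ge6\eps$.

Take $K$ complete binary trees of height $H$ that share their $2^H$ leaves. This uses at most $2^H(K+1)\le\ell$ variables. An edge between heights $j+1$ and $j$ has capacity $q^j/K$ downward and $q^j/(\beta K)$ upward. Each root has supply $q^H/K$, and each leaf has supply $1/\beta$. Let $\lambda=1+1/\beta$ and $t=\lambda/(1+\eps)$. Internal nodes have gap at most $3/K<t$ and are never fixed.

Every leaf $u$ has $g(u)\ge\lambda$, as the following flow shows. In each tree, the root draws its supply. For each $j<H$, the ancestor of $u$ at height $j+1$ receives $q^j/(\beta K)$ from a leaf in its other subtree. It passes $(q^{j+1}+q^j/\beta)/K=q^j/K$ down toward $u$. All capacities and supplies are respected, and $u$ receives one unit in addition to its own supply. Hence every leaf must be fixed.

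Let $X_u$ consist of $u$ and its ancestors in all the trees. Then $E(X_u)=1/\beta+\sum_{j<H}q^j/\beta+q^H=\lambda$. For two leaves $u$ and $v$, the set $X_u\cap X_v$ contains all the roots, so submodularity gives
\[
E(X_u\cup X_v)\le2\lambda-q^H\le2\lambda-6\eps .
\]
If $u$ and $v$ were fixed at the same level, Lemma \ref{lem:weak} with $J=2/K$ would give $E(X_u\cup X_v)\ge2t-\eps\ge2\lambda-5\eps$. So each level fixes at most one leaf. \qed

\subsection{Proof of Theorem \ref{thm:fast}}

Minimizing $E$ plus a linear function over the subsets of a set $W$ is a minimum cut problem of size $O(\vol(W))$. The minimizers are closed under intersection, and a maximum flow gives the smallest one. We measure \emph{work} as the total size of these problems.

Throughout, $\eta\in(0,1]$ and $Q=\lceil(4/\eta)^\beta\rceil$. A set $X$ \emph{isolates} $v\in R$ if $X\cap R=\{v\}$. Lemmas \ref{lem:overlap}--\ref{lem:wrap} combine into an algorithm for approximate isolating cuts (Lemma \ref{lem:iso}), which we then run on random samples.

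\begin{lem}[Bounded Overlap]
\label{lem:overlap}
Suppose that $E(X_i)<\lambda$ for $i=1,\dots,N$, and that each $X_i$ has a member $v_i$ that lies in none of the other sets. Then for at least $\eta N/3$ indices there are sets $X_i'$ with $v_i\in X_i'\subseteq X_i$ and $E(X_i')<(1+\eta)\lambda$, such that each variable lies in fewer than $Q$ of them.
\end{lem}
\begin{proof}
By \eqref{eq:uncross}, some $1\le r<Q$ has $\sum_iE(X_i\setminus C_r)\le N\lambda/\kappa$. Put $X_i'=X_i\setminus C_r$. By \eqref{eq:kappa}, at most $N/(1+\eta/2)\le(1-\eta/3)N$ of these sets have energy $(1+\eta)\lambda$ or more.
\end{proof}

\begin{lem}[Random Batches]
\label{lem:batch}
Let $R'\subseteq R$ have size $k\ge1$. One minimum cut yields a random set $B\subseteq R'$ that is feasible in $R$, and in particular has $g_R(v)\ge t$ for all $v\in B$. If at least half of $R'$ has $g_R(v)\ge(1+\eta)t$, then $\mathbb{E}|B|\ge\eta k/(192Q)$.
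\end{lem}
\begin{proof}
Draw $A\subseteq R'$ uniformly among the subsets of size $s=\lceil\eta k/(48Q)\rceil$. Let $X$ be the smallest set that attains $M(A)$, and let $B=A\setminus X$. If $Z\cap R\subseteq B$, then submodularity and the optimality of $X$ give
\[
\Phi_B(Z)=\Phi_A(Z)\ge\Phi_A(Z\cap X)=E(Z\cap X)\ge0 .
\]
So $B$ is feasible.

Let $v$ be a uniform member of $A$, and condition on $A'=A\setminus\{v\}$. If $v$ is not blocked by $A'$, then some set that avoids $v$ attains $M(A)$, and so $v\in B$. Consider the members of $R'$ with $g_R\ge(1+\eta)t$, of which there are at least $k/2$. At most $s-1\le k/8$ of them lie in $A'$. By Lemma \ref{lem:block} and \eqref{eq:kappa}, at most $6Q(s-1)/\eta\le k/8$ of them are blocked by $A'$. Hence $v\in B$ with probability at least $1/4$, and $\mathbb{E}|B|\ge s/4$.
\end{proof}

The next lemma is the shrink-wrapping method of \citet{quanrud25}. We include a proof of the form that we use.

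\begin{lem}[Shrink-Wrapping]
\label{lem:wrap}
Let $R'\subseteq R$ have size $k\ge1$, let $\mu,t'>0$, and let $E_\mu=E+\mu\vol$. With work $O((m+kt'/\mu)\log m)$, we can find an isolating set with $E_\mu<t'$ for every $v\in R'$ that has one.
\end{lem}
\begin{proof}
We recurse on pairs $(A,W)$, starting from $(R',V)$. Let $X$ minimize $\Psi(X)=E_\mu(X)-t'|X\cap A|$ subject to $X\subseteq W$ and $X\cap R\subseteq A$. If $|A|=1$, return $X$ provided that $\Psi(X)<0$. Otherwise, split $A$ into halves and recurse on each half with $W=X$.

Suppose that $Z\subseteq W$ isolates $v\in A$ and has $E_\mu(Z)<t'$. Submodularity gives $\Psi(Z\cap X)\le\Psi(Z)<0$. This forces $v\in Z\cap X$ and $E_\mu(Z\cap X)<t'$, so a suitable set survives to the last call. Since $\Psi(X)\le0$, we have $\vol(X)\le t'|A|/\mu$. Each depth of the recursion after the first therefore takes work $O(k+kt'/\mu)$.
\end{proof}

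\begin{lem}[Approximate Isolating Cuts]
\label{lem:iso}
Given $R$ and $t$, with expected work $O(mQ^2\eta^{-3}\log^2m)$ we can return isolating sets $Y_v$ with $E(Y_v)<(1+\eta)^3t$ for a subset of $R$ that includes every $v$ with $g_R(v)<t$.
\end{lem}
\begin{proof}
We maintain an active set $R'$, initially $R$. In a round with $k=|R'|$, put
\[
\omega=12Qm/(\eta k),\qquad\mu=\eta t/\omega,\qquad t'=(1+\eta)^3t,
\]
and run Lemmas \ref{lem:batch} and \ref{lem:wrap} on $R'$. Then deactivate the batch $B$, whose members need no set, and every variable for which a set was found. A round takes work $O(mQ\eta^{-2}\log m)$.

If at least half of $R'$ has $g_R\ge(1+\eta)t$, the batch has expected size at least $\eta k/(192Q)$. Otherwise, Lemma \ref{lem:overlap} gives isolating sets with energy below $(1+\eta)^2t$ for at least $\eta k/6$ active variables, and the total volume of these sets is at most $Qm$. At most $\eta k/12$ of them have volume above $\omega$. The others have $E_\mu<(1+\eta)^2t+\eta t\le t'$, so Lemma \ref{lem:wrap} succeeds for at least $\eta k/12$ variables. In both cases an expected fraction $\Omega(\eta/Q)$ is deactivated, so the expected number of rounds is $O((Q/\eta)\log m)$.
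\end{proof}

\paragraph{One threshold.} We now compute, with high probability, a set $U$ such that
\begin{equation}
\label{eq:sandwich}
\{v:g(v)\ge(1+\eps)t\}\subseteq U\subseteq\{v:g(v)\ge t\}.
\end{equation}
Let $\eta=1/\lceil10L^2/\eps\rceil$ and $\Gamma=\lfloor\ell^{1/L}\rfloor+1$, so that $\Gamma^L>\ell$. Let $t_i=(1+10i\eta)t$ for $0\le i\le L^2$. For $i<L^2$ we have $(1+\eta)^4t_i\le t_{i+1}\le(1+\eps)t$.

Start with $U=V$ and repeat the following round.
\begin{enumerate}
\item Draw $i$ uniformly from $\{0,\dots,L^2-1\}$ and $\nu$ uniformly from $\{1,\Gamma,\dots,\Gamma^{L-1}\}$.
\item Form $R$ by sampling each member of $U$ independently with probability $1/(2\Gamma\nu)$.
\item Run Lemma \ref{lem:iso} on $R$ and $t_i$, and remove all the returned sets from $U$.
\end{enumerate}
Every removed variable lies in a set with energy below $(1+\eps)t$, so the first inclusion in \eqref{eq:sandwich} always holds.

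For the second inclusion, let $U_j=\{v\in U:g(v)<t_{jL}\}$ for $0\le j\le L$, and suppose that $U_0\ne\emptyset$ at the start of a round. Since $\Gamma^L>\ell$, some $j<L$ has $|U_{j+1}|\le\Gamma|U_j|$. For $v\in U_j$ and $jL\le i\le(j+1)L$, define
\[
s_i(v)=\min\{|X\cap U|:v\in X,\ E(X)<t_i\}.
\]
These $L+1$ numbers are nonincreasing in $i$ and lie in $[1,\Gamma^L)$. So there are an index $i$ with $jL\le i<(j+1)L$ and a power $\nu$ of $\Gamma$ such that
\begin{equation}
\label{eq:plateau}
\nu\le s_{i+1}(v)\le s_i(v)<\Gamma\nu .
\end{equation}
Some pair $(i,\nu)$ satisfies \eqref{eq:plateau} for a set $S\subseteq U_j$ with $|S|\ge|U_j|/L^2$. The round draws this pair with probability $L^{-3}$. Suppose that it does.

By the last inequality in \eqref{eq:plateau}, each $v\in S$ is sampled and has $g_R(v)<t_i$ with probability at least $1/(4\Gamma\nu)$. Let $N$ count the members of $S$ for which this happens. Each of them receives a set $Y_v$. Lemma \ref{lem:overlap} gives at least $\eta N/3$ subsets $Y_v'\ni v$ with energy below $t_{i+1}$, and each variable lies in fewer than $Q$ of them. By the first inequality in \eqref{eq:plateau}, each $Y_v'$ contains at least $\nu$ members of $U$, and these all belong to $U_{j+1}$. So at least $\eta N\nu/(3Q)$ members of $U_{j+1}$ are removed.

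Altogether, the round removes an expected fraction of at least $\eta/(12\Gamma^2QL^5)$ from $U_{j+1}$. The potential $\sum_{j=0}^L\ln(1+|U_j|)$ never increases, and while $U_0\neq\emptyset$ its expected drop is at least half of this fraction. It is at most $(L+1)\ln(1+\ell)$, so from any state $U_0$ becomes empty after $O(\Gamma^2QL^6\eta^{-1}\log\ell)$ rounds in expectation. By Markov's inequality, running $O(\log m)$ times that many rounds gives \eqref{eq:sandwich} with failure probability below any fixed inverse power of $m$. The expected work is $m\,\ell^{2/L}(L/\eps)^{O(\beta)}\log^{O(1)}m$.

\paragraph{All gaps.} Run this procedure with accuracy $\eps/3$ at $O(\eps^{-1}\log m)$ thresholds that increase from $1/2$ to beyond the largest possible gap, with consecutive ratios at most $1+\eps/3$. Let $\hat g(v)=\lfloor(1+\eps/3)t\rfloor$, where $t$ is the least threshold at which $v$ is removed. The gaps are integers and $(1+\eps/3)^2\le1+\eps$, so $g(v)\le\hat g(v)\le(1+\eps)g(v)$.

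\paragraph{The cascade.} Compute $U$ with threshold $(1+\eps/3)t$ and accuracy $\eps/3$, and run Algorithm \ref{alg:backward} from $R_0=U$. In place of a maximal feasible set, use the batch of Lemma \ref{lem:batch} with $R'=R=R_j$ and $\eta=\eps/3$. Each step removes an expected fraction of at least $\eta/(192Q)$. So with high probability nothing is left after $O((12/\eps)^{\beta+1}\log m)$ steps, and we stop there in any case. By Lemma \ref{lem:level}, the terms of each level take one more maximum flow.

Finally, we may assume that $1/\eps$ is an integer: for the two threshold computations above, decreasing $\eps$ by a factor of at most two only strengthens \eqref{eq:sandwich}. We may also assume that $L$, $1/\eps$ and $Q$ are bounded by a polynomial in $m$, since otherwise the direct method with $O(\ell)$ minimum cuts meets the time bound. Choosing thresholds with $O(\log m)$ bits, every network then has polynomially bounded integer capacities after scaling. The networks at one depth of Lemma \ref{lem:wrap} can be solved together, and Theorem \ref{thm:flow} converts the work into the stated running time. \qed

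\subsection{Proof of Theorem \ref{thm:hard}}

After decreasing $\beta$, we may assume that it is a rational number greater than one. Take an instance of Theorem \ref{thm:ov} with $n\ge2$ and all $A_i$ nonempty. Put
\[
q=\frac{\beta-1}{2\beta},\quad H=\lceil\log_2n\rceil,\quad S=\sum_{r<H}\frac{q^r}{\beta},\quad\Delta=\frac{q^H(\beta-1)}{\beta(\beta+1)},\quad\mu=\frac{\Delta}{2nd},\quad t=2d+2 .
\]
Note that $\sum_{r\ge0}q^r/\beta=2/(\beta+1)<1$. The model has three kinds of variables.
\begin{itemize}
\item For each $B_j$ there is a variable $u_j$ with supply $a_{u_j}=t-|B_j|S-\mu\sum_i|A_i\cap B_j|>t/2$.
\item For each $k\le d$ there is a complete binary tree of height $H$. Its leaves are the $u_j$ with $k\in B_j$, together with new leaves of supply $t$. An edge between heights $r+1$ and $r$ has capacity $q^r$ downward and $q^r/\beta$ upward.
\item For each $A_i$ there is a variable $z_i$ with supply $\mu(|A_i|-1)$. It is joined to the root of each tree $k\in A_i$ with capacity $\mu$ in both directions.
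\end{itemize}
This energy is $\beta$-balanced, it has size $m=O(nd)$, and it scales to polynomially bounded integers. We claim that $g(u_j)<t$ if and only if $A_i\subseteq B_j$ for some $i$.

A set $X\ni u_j$ with $E(X)<t$ contains no other leaf and no other $u_{j'}$, so we consider only such sets. If $k\notin B_j$, tree $k$ costs nothing when it is disjoint from $X$. It costs at least $\Delta$ when its root is in $X$, because some upward arc then enters $X$.

Now let $k\in B_j$, and follow the path from $u_j$ to the root of tree $k$. If its node at height $r+1$ is in $X$, then an upward arc of capacity at least $q^r/\beta$ enters $X$ in the other branch below that node. So if the whole path is in $X$, the tree costs at least $S$, and the path alone costs exactly $S$. If the path first leaves $X$ just above height $r_0<H$, the tree costs at least
\[
q^{r_0}+\sum_{r<r_0}\frac{q^r}{\beta}\ \ge\ S+q^{r_0}\Big(1-\frac2{\beta+1}\Big)\ \ge\ S+\Delta .
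\]
Thus, unless the roots in $X$ are exactly those indexed by $B_j$, we have $E(X)\ge a_{u_j}+|B_j|S+\Delta>t$.

With exactly these roots in $X$, let $s=|A_i\cap B_j|$. The variable $z_i$ and its edges cost $\mu s$ if $z_i\notin X$, and $\mu(2|A_i|-1-s)$ if $z_i\in X$. The smaller cost is $\mu(s-\ind{A_i\subseteq B_j})$. So the least energy of such a set is $t-\mu\,|\{i:A_i\subseteq B_j\}|$, which proves the claim. Since $m=O(n\log n)$, computing the exact filter in time $O(m^{2-\delta})$ would contradict Theorem \ref{thm:ov}. \qed

\end{document}
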